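# A SHORT PROOF OF THE ERROR BOUNDS FOR TENSOR PRODUCT RANDOM FIELDS UNDER SACKS–YLVISAKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

We give a direct proof of the theorem of Ritter, Wasilkowski and Woźniakowski on the order of the minimal errors of linear estimators for integration and $L_2$-approximation. The covariance kernel is a tensor product whose univariate factors satisfy the Sacks–Ylvisaker conditions. As in the original theorem, the lower bound for integration also requires boundary conditions. The proof uses no Fredholm theory, no eigenvalue estimates and no results on the Wiener sheet.

**1. Introduction.** Let $Y$ be a measurable zero mean random field on $D=[0,1]^d$ with continuous covariance kernel $K$. Given points $t_i\in D$, numbers $a_i$ and functions $g_i\in L_2(D)$, we estimate the integral of $Y$ and the field itself by

$$I_n(Y)=\sum_{i=1}^n a_iY(t_i)\quad\text{and}\quad A_n(Y)=\sum_{i=1}^nY(t_i)\,g_i .$$

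The errors are given by

$$e(I_n,K)^2=E\Big(\int_DY(t)\,dt-I_n(Y)\Big)^2,\qquad e(A_n,K)^2=E\|Y-A_n(Y)\|_2^2 .$$

The question is how small they can be made with $n$ observations.

For $d=1$, Sacks and Ylvisaker (1966, 1970) studied integration under regularity conditions that give $Y$ exactly $r$ mean square derivatives. Ritter, Wasilkowski and Woźniakowski (1995), cited below as RWW, treated products $K(s,t)=\prod_{j=1}^dK_j(s_j,t_j)$ in which $K_j$ satisfies these conditions with $r=r_j$. Let $\gamma$ be the smallest of the $r_j$ and let $\nu$ be its multiplicity. Their main result, Theorems 2 and 3 of RWW, states that

$$\inf_{A_n}e(A_n,K)=\Theta\big(n^{-\gamma-1/2}(\log n)^{(\nu-1)(\gamma+1)}\big),\qquad \inf_{I_n}e(I_n,K)=O\big(n^{-\gamma-1}(\log n)^{(\nu-1)/2}\big),$$

and that the second bound is sharp under boundary conditions on the factors with $r_j>0$. See Ritter (2000) for a general account of the subject.

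The proof in RWW has three stages. First, the reproducing kernel Hilbert space $H(K_j)$ is identified with a Sobolev space up to polynomials. This takes a norm equivalence on a subspace, an injectivity theorem of Sacks and Ylvisaker, the Fredholm alternative and a separate argument for $r_j>0$. Second, two periodizations reduce the problems to the folded Wiener sheet, for which the rates are quoted from Woźniakowski (1991, 1992) and Paskov (1993). Third, the boundary conditions are removed for approximation by eigenvalue estimates that rest on Micchelli and Wahba (1981) and Papageorgiou and Wasilkowski (1990). We know of no later proof that takes a different route.

Our purpose is to prove the whole result more simply. There are two main changes.

The first is to construct the required elements of $H(K_j)$ directly. RWW integrate by parts to compare two norms of a function already known to lie in the space, and must then show that the space is large enough. We perform that integration by parts against an arbitrary Sobolev function. The Riesz representation theorem then puts this function in the space, up to a polynomial, for all orders at once.

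The second is to derive both lower bounds from one family of bump functions. On every dyadic interval there is an $(r+1)$-dimensional space of candidates, and membership in $H(K_j)$ costs at most $r$ linear conditions. A bump therefore always exists, and the third stage disappears.

The remaining techniques are classical. Hyperbolic cross estimators go back to Smolyak (1963); see also Wasilkowski and Woźniakowski (1995) and, for kernel projections, Griebel, Harbrecht and Multerer (2025). The lattice for integration is that of Frolov (1976), as presented by Ullrich (2014). Averaging over its shifts follows Krieg and Novak (2017) and Ullrich [(2017), Lemma 7], and the accompanying change of variables is the one used in RWW. Counting empty dyadic boxes is the idea of Roth (1954); a spline version is in Dũng and Ullrich (2013). We prove what we need from these sources, and quote only two general facts about reproducing kernels.

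Section 2 states these facts and a formula for the errors. Section 3 treats univariate kernels, and Section 4 proves the multivariate bounds.

**2. Errors and reproducing kernel Hilbert spaces.** We write $x\lesssim y$ if $x\le cy$ with a constant $c>0$ that depends only on the kernels and their orders. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

For a continuous covariance kernel $K$, let $H(K)$ be the Hilbert space of functions with $K(\cdot,t)\in H(K)$ and $f(t)=\langle f,K(\cdot,t)\rangle_K$. It is separable and its elements are continuous. The two facts are as follows.

(F1) If $K=\bigotimes_jK_j$, then $H(K)$ is the Hilbert tensor product of the spaces $H(K_j)$, with $(\bigotimes_j f_j)(t)=\prod_jf_j(t_j)$. See Aronszajn (1950).

(F2) If $K\in C^{r,r}([0,1]^2)$, then $H(K)\subset C^r([0,1])$, and for $k\le r$ the function $K^{(0,k)}(\cdot,t)$ belongs to $H(K)$ and represents $f\mapsto f^{(k)}(t)$. In particular, $\|f^{(k)}\|_\infty\lesssim\|f\|_K$. See Sacks and Ylvisaker [(1970), page 123]. Here $K^{(k,l)}=\partial_s^k\partial_t^lK$.

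Call $(f_i)$ a *Bessel family with bound $b$* if $\|\sum c_if_i\|_K^2\le b\sum c_i^2$ for all finite sums. Equivalently, its finite Gram matrices have norm at most $b$. The choice $c_i=\langle h,f_i\rangle_K$ gives

$$\sum_i\langle h,f_i\rangle_K^2\le b\,\|h\|_K^2,\qquad h\in H(K).\tag{2.1}$$

By (F1), Gram matrices of product families are Kronecker products. Thus products of Bessel families are Bessel families, and the bounds multiply. Likewise, products of orthonormal bases are orthonormal bases.

LEMMA 1. *For every orthonormal basis $(f_i)$ of $H(K)$,*

$$e(I_n,K)^2=\sum_i\Big(\int_Df_i-I_n(f_i)\Big)^2,\qquad e(A_n,K)^2=\sum_i\|f_i-A_n(f_i)\|_2^2 .$$

*For a Bessel family with bound $b$, each sum is at most $b$ times the corresponding squared error.*

PROOF. For a finite signed measure $\mu$, the functional $f\mapsto\int f\,d\mu$ is represented by $h=\int K(\cdot,t)\,d\mu(t)$, and

$$\|h\|_K^2=\iint K\,d\mu\,d\mu=E\Big(\int Y\,d\mu\Big)^2 .$$

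Apply Parseval's identity or (2.1) to $h$. For integration take $\mu=dt-\sum a_i\delta_{t_i}$. For approximation take $\mu=\delta_t-\sum g_i(t)\delta_{t_i}$ and integrate over $t$. □

**3. Univariate kernels under Sacks–Ylvisaker conditions.** Let $d=1$ and $r\in\mathbb N_0$. Denote by $\Omega_+$ and $\Omega_-$ the parts of the open unit square where $s>t$ and $s<t$. A subscript $\pm$ on a derivative means that its values on the diagonal are the limits from $\Omega_\pm$. The Sacks–Ylvisaker conditions of order $r$, in the form used by RWW, are the following.

(A) $K\in C^{r,r}([0,1]^2)$. On each of $\Omega_+$ and $\Omega_-$, the kernel $L=K^{(r,r)}$ is of class $C^2$, and its derivatives of order at most 2 extend continuously to the closure.

(B) The jump $\alpha(t)=L_-^{(1,0)}(t,t)-L_+^{(1,0)}(t,t)$ is positive on $[0,1]$.

(C) The functions $L_+^{(2,0)}(s,\cdot)$, $0\le s\le1$, form a bounded subset of $H(L)$.

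Note that $\alpha\in C^1([0,1])$ by (A). The boundary conditions are

$$K^{(0,k)}(\cdot,0)=0\quad\text{for }0\le k<r.\tag{3.1}$$

They are void if $r=0$.

Let $W$ be the Sobolev space of all $f\in C^r([0,1])$ with $f^{(r)}$ absolutely continuous and $f^{(r+1)}\in L_2$. Let $W_0$ consist of those $u\in W$ whose derivatives of orders $0,\dots,r$ vanish at 0 and 1. It is a Hilbert space with norm $\|u^{(r+1)}\|_2$.

THEOREM 1. (i) *If $K$ satisfies* (A), *then $H(K)\subset W$ and $\|f^{(r+1)}\|_2\lesssim\|f\|_K$.*

(ii) *If $K$ satisfies* (A), (B) *and* (C), *there is a bounded linear map $T\colon W_0\to H(K)$ with $(Tu)^{(r)}=u^{(r)}$. If* (3.1) *holds as well, then $Tu=u$.*

PROOF. Put $\eta_t=K^{(0,r)}(\cdot,t)$. By (F2), $\langle f,\eta_t\rangle_K=f^{(r)}(t)$ and $\langle\eta_s,\eta_t\rangle_K=L(s,t)$.

(i) Let $\Delta_i=\eta_{i/m}-\eta_{(i-1)/m}$ for $i=1,\dots,m$. Then $\langle\Delta_i,\Delta_j\rangle_K$ is the mixed difference of $L$ over a square of side $1/m$. It is $O(m^{-1})$ for $i=j$, since $L$ is Lipschitz. It is $O(m^{-2})$ for $i\ne j$, since the open square then lies in $\Omega_+$ or $\Omega_-$, where $L^{(1,1)}$ is bounded. The absolute row sums of this Gram matrix, and hence its norm, are $O(m^{-1})$. By (2.1),

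$$m\sum_{i=1}^m\Big(f^{(r)}\big(\tfrac im\big)-f^{(r)}\big(\tfrac{i-1}m\big)\Big)^2\lesssim\|f\|_K^2 .$$

The left side is $\|p_m'\|_2^2$, where $p_m$ is the piecewise linear interpolant of $f^{(r)}$. A subsequence of $(p_m')$ has a weak limit $w$ with $\|w\|_2\lesssim\|f\|_K$. Since $p_m\to f^{(r)}$ uniformly, $f^{(r)}(t)=f^{(r)}(0)+\int_0^tw$.

(ii) For $u\in W_0$ put $\varphi=u^{(r)}/\alpha$. Then $\varphi(0)=\varphi(1)=0$, and (B) gives $\|\varphi\|_2+\|\varphi'\|_2\lesssim\|u^{(r+1)}\|_2$. For distinct points $t_i\in(0,1)$ consider the finite sums

$$f=\sum_ic_i\eta_{t_i},\qquad g=f^{(r)}=\sum_ic_iL(\cdot,t_i).$$

We have $\|g\|_L=\|f\|_K$, and $\|g'\|_2\lesssim\|f\|_K$ by (i). For $s$ different from the $t_i$, condition (C) yields

$$|g''(s)|=\big|\langle L_+^{(2,0)}(s,\cdot),g\rangle_L\big|\lesssim\|f\|_K .$$

At $t_i$ we have $g'(t_i-)-g'(t_i+)=c_i\alpha(t_i)$. Integrating $(g'\varphi)'$ over the subintervals determined by the $t_i$, we obtain

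$$\Big|\sum_ic_iu^{(r)}(t_i)\Big|=\Big|\int_0^1(g'\varphi'+g''\varphi)\Big|\lesssim\|u^{(r+1)}\|_2\,\|f\|_K .\tag{3.2}$$

Thus $\eta_t\mapsto u^{(r)}(t)$ defines a bounded linear functional on the span of the $\eta_t$, $0<t<1$. Let $Tu$ be its unique representer in the closed span. Then $T$ is linear, it is bounded by (3.2), and $(Tu)^{(r)}(t)=\langle Tu,\eta_t\rangle_K=u^{(r)}(t)$.

Under (3.1), the derivatives of $Tu$ of order less than $r$ vanish at 0 by (F2). The same holds for $u$, so $Tu=u$. □

REMARK 1. This recovers Theorem 1 and Corollary 1 of RWW. Their further assertion that $H(K)$ is closed in $W$ follows too, because $H(K)$ contains the closed subspace $\{u\in W_0: Tu=u\}$ of finite codimension.

We draw three consequences. The first two serve the upper bounds and the third serves both lower bounds. Let $G_k=\{i2^{-k}:0\le i\le2^k\}$.

COROLLARY 1. *Under* (A), *$H(K)$ has an orthonormal basis $F_0\cup F_1\cup\cdots$ such that $F_k\subset S_k=\operatorname{span}\{K(\cdot,t):t\in G_k\}$ and*

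$$\sum_{f\in F_k}\|f\|_2^2\lesssim2^{-(2r+1)k}.$$

PROOF. Let $F_k$ be an orthonormal basis of $S_k\ominus S_{k-1}$, where $S_{-1}=\{0\}$. The union is complete since the dyadic points are dense, and $\#F_k\le2^k+1$.

It suffices to consider $k>r$. Each $f\in F_k$ vanishes on $G_{k-1}$, so it has more than $r$ zeros in every closed dyadic interval $J$ of length $2^{r+1-k}$. By Rolle's theorem, each $f^{(l)}$ with $l\le r$ has a zero in $J$, whence $\|f^{(l)}\|_{L_2(J)}\le|J|\,\|f^{(l+1)}\|_{L_2(J)}$. Iterating, summing the squares over $J$ and using Theorem 1(i), we get $\|f\|_2^2\lesssim2^{-(2r+2)k}$. □

Let $\tau_r(x)=c_r\int_0^x(s(1-s))^{r+1}ds$, normalized by $\tau_r(1)=1$. Define

$$\tilde f=\tau_r'\cdot(f\circ\tau_r),\qquad\Phi_z(f)=\int_0^1\tilde f(x)e^{-2\pi\mathrm izx}dx,\qquad z\in\mathbb R.$$

COROLLARY 2. *Under* (A), *every orthonormal basis $(f_i)$ of $H(K)$ satisfies*

$$\sum_i|\Phi_z(f_i)|^2\lesssim(1+|z|)^{-2r-2}.$$

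PROOF. Let $f\in H(K)$. Since $\tau_r'$ has zeros of order $r+1$ at 0 and 1, the derivatives of $\tilde f$ of orders $0,\dots,r$ vanish there. Moreover, $\tilde f^{(r)}=\sum_{k\le r}P_k\cdot(f^{(k)}\circ\tau_r)$ with fixed polynomials $P_k$. As $\tau_r$ is smooth and increasing, $f^{(k)}\circ\tau_r$ is absolutely continuous and has the same supremum norm and total variation as $f^{(k)}$. Hence $\|\tilde f\|_1+\|\tilde f^{(r+1)}\|_1\lesssim\|f\|_K$ by (F2) and Theorem 1(i). Integrating by parts $r+1$ times when $|z|\ge1$, we find

$$|\Phi_z(f)|\lesssim(1+|z|)^{-r-1}\|f\|_K .$$

Apply Parseval's identity to the real and imaginary parts of $\Phi_z$. □

COROLLARY 3. *Under* (A), (B) *and* (C), *$H(K)$ contains a Bessel family $(\psi_J)$, indexed by the dyadic intervals $J\subset[0,1]$, such that $\psi_J$ vanishes outside the interior of $J$ and*

$$\|\psi_J\|_\infty\lesssim|J|^{r+1/2},\qquad\|\psi_J\|_2\gtrsim|J|^{r+1}.$$

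*If* (3.1) *holds as well, the family can be chosen with $\int\psi_J\gtrsim|J|^{r+3/2}$.*

PROOF. Let $W_J$ be the space of all $u\in W_0$ that vanish outside $J$. Let $V_J$ be the orthogonal complement in $W_J$ of the functions whose derivatives of orders $0,\dots,r$ vanish at the midpoint of $J$. Then $\dim V_J=r+1$, and $V_J\perp W_{J'}$ for every dyadic $J'\subsetneq J$. Dyadic intervals are nested or have disjoint interiors, so the $V_J$ are mutually orthogonal in $W_0$.

The map $u\mapsto Tu-u$ takes values in the $r$-dimensional space of polynomials of degree less than $r$. Hence $V_J$ contains a unit vector $\psi_J$ with $T\psi_J=\psi_J$. These vectors are orthonormal in $W_0$ and $T$ is bounded, so they form a Bessel family in $H(K)$.

If $a$ is the left endpoint of $J$, then $u\mapsto|J|^{r+1/2}u((\cdot-a)/|J|)$ maps $V_{[0,1]}$ isometrically onto $V_J$. The two norm estimates follow because all norms on $V_{[0,1]}$ are equivalent.

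Under (3.1), $T$ fixes every element of $W_0$. We then take the rescaled copies of a normalized positive multiple of

$$\psi(t)=\int_0^{\min(t,1-t)}(s(1-2s))^r\,ds .$$

This function lies in $W_0$ and has positive integral. It is a polynomial of degree $2r+1$ on each half of $[0,1]$, so $r+1$ integrations by parts on each half show that $\psi\in V_{[0,1]}$. □

REMARK 2. The derivatives of order $r+1$ of the functions in $V_J$ form the multiwavelet spaces of Alpert (1993). For $r=0$, the $\psi_J$ are the Faber–Schauder hat functions, up to sign.

**4. Minimal errors in the multivariate case.** Let $K=\bigotimes_{j=1}^dK_j$, where $K_j$ is a covariance kernel on $[0,1]^2$, and let $r_j\in\mathbb N_0$. Order the coordinates so that $r_1=\dots=r_\nu=\gamma$ and $r_j>\gamma$ for $j>\nu$.

We need a summation estimate and a lattice. Write $k\in\mathbb N_0^d$ as $(k',k'')$ with $k'\in\mathbb N_0^\nu$, let $|\cdot|$ denote the $\ell_1$-norm of an integer vector, and put

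$$\beta=2\gamma+1,\qquad|k|_*=|k|+|k''|/\beta,\qquad w_k=\prod_{j=1}^d2^{-(2r_j+1)k_j}.$$

LEMMA 2. *For $q\in\mathbb N$,*

$$\sum_{|k|_*\le q}2^{|k|}\lesssim q^{\nu-1}2^q,\qquad\sum_{|k|_*>q}w_k\lesssim q^{\nu-1}2^{-\beta q}.$$

PROOF. Fix $k''$ and put $x=q-(1+1/\beta)|k''|\le q$. At most $(l+1)^{\nu-1}$ vectors $k'$ have $|k'|=l$. Therefore

$$\sum_{|k'|\le x}2^{|k'|}\lesssim q^{\nu-1}2^x,\qquad\sum_{|k'|>x}2^{-\beta|k'|}\lesssim q^{\nu-1}2^{-\beta x}.$$

Since $w_k\le2^{-\beta|k'|-(\beta+2)|k''|}$, summation over $k''$ leaves the convergent series $\sum2^{-|k''|/\beta}$ and $\sum2^{-|k''|}$. □

LEMMA 3 [Frolov (1976)]. *There is an invertible $d\times d$ matrix $M$ such that $|z_1\cdots z_d|\ge1$ for all nonzero $z\in M\mathbb Z^d$.*

PROOF. The polynomial $p(x)=\prod_{j=1}^d(x-3j)-1$ alternates in sign at the points $3j+3/2$, $0\le j\le d$. So it has distinct real roots $\xi_1,\dots,\xi_d$. It is irreducible over $\mathbb Q$. Otherwise $p=gh$ with monic integer polynomials of degree less than $d$, and $g(3j)h(3j)=-1$ would give the nonzero polynomial $g+h$ at least $d$ zeros.

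Hence $\prod_jP(\xi_j)\ne0$ for every nonzero integer polynomial $P$ of degree less than $d$. This product is symmetric in the roots of $p$, so it is an integer. Take $M=(\xi_j^{\,l-1})_{j,l=1}^d$. □

THEOREM 2. *Suppose that each $K_j$ satisfies* (A) *with $r=r_j$. Then*

$$\inf_{A_n}e(A_n,K)=O\big(n^{-\gamma-1/2}(\log n)^{(\nu-1)(\gamma+1)}\big),\tag{4.1}$$

$$\inf_{I_n}e(I_n,K)=O\big(n^{-\gamma-1}(\log n)^{(\nu-1)/2}\big).\tag{4.2}$$

*If each $K_j$ also satisfies* (B) *and* (C), *then* (4.1) *holds with $\Theta$ in place of $O$. If each $K_j$ satisfies* (B), (C) *and* (3.1), *then so does* (4.2).

PROOF. We use an integer parameter $q\ge1$. The squares of the two rates are of order

$$\begin{aligned}&q^{\nu-1}2^{-\beta q}&&\text{for approximation, when }n\asymp q^{\nu-1}2^q,\\&q^{\nu-1}2^{-(\beta+1)q}&&\text{for integration, when }n\asymp2^q.\end{aligned}\tag{4.3}$$

The minimal errors are nonincreasing in $n$. For the upper bounds it is therefore enough to achieve (4.3), for every $q$, with $O(q^{\nu-1}2^q)$ and $O(2^q)$ observations, respectively.

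*Upper bound for approximation.* For $k\in\mathbb N_0^d$, let $F_k$ consist of the products $\bigotimes_jf_j$ with $f_j$ in block $k_j$ of the basis of $H(K_j)$ from Corollary 1. Together these sets form an orthonormal basis of $H(K)$. Define

$$A(h)=\sum_{|k|_*\le q}\ \sum_{f\in F_k}\langle h,f\rangle_K\,f .$$

For $f\in F_k$, the coefficient $\langle h,f\rangle_K$ is a fixed linear combination of the values of $h$ on $G_{k_1}\times\dots\times G_{k_d}$, a set of at most $2^{|k|+d}$ points. By Lemma 2, $A$ is thus a linear estimator with $O(q^{\nu-1}2^q)$ observations. Lemma 1, Corollary 1 and Lemma 2 give

$$e(A,K)^2=\sum_{|k|_*>q}\ \sum_{f\in F_k}\|f\|_2^2\lesssim\sum_{|k|_*>q}w_k\lesssim q^{\nu-1}2^{-\beta q}.$$

*Upper bound for integration.* For $x\in D$ and $z\in\mathbb R^d$ put

$$\tilde f(x)=f(\tau_{r_1}(x_1),\dots,\tau_{r_d}(x_d))\prod_j\tau_{r_j}'(x_j),\qquad\Phi_z(f)=\int_D\tilde f(x)e^{-2\pi\mathrm iz\cdot x}dx .$$

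Then $\Phi_0(f)=\int_Df$, and $\Phi_z$ factorizes on product functions.

Let $\Lambda=4\cdot2^{q/d}M\mathbb Z^d$ and let $\Gamma$ be its dual lattice. The cells of $\Gamma$ have volume $v\asymp2^{-q}$ and bounded diameter. So for every shift $y$ the estimator

$$I^y(f)=v\sum_{x\in(y+\Gamma)\cap D}\tilde f(x)$$

uses $O(2^q)$ observations. The function $y\mapsto I^y(f)$ is bounded and $\Gamma$-periodic. Unfolding the sum shows that its Fourier coefficient at $z\in\Lambda$ is $\Phi_z(f)$. Hence the mean of $(\int_Df-I^y(f))^2$ over a cell equals $\sum_{z\in\Lambda\setminus\{0\}}|\Phi_z(f)|^2$. Sum this over a product orthonormal basis. By Lemma 1 and Corollary 2, some $y$ satisfies

$$e(I^y,K)^2\lesssim\sum_{z\in\Lambda\setminus\{0\}}\ \prod_{j=1}^d(1+|z_j|)^{-2r_j-2}.$$

By Lemma 3 applied to differences, a half-open axis-parallel box of volume at most $2^{q+2d}$ contains at most one point of $\Lambda$. The points with $2^{k_j}\le1+|z_j|<2^{k_j+1}$ for all $j$ lie in the box $\prod_j[-2^{k_j+1},2^{k_j+1})$, of volume $2^{|k|+2d}$. If $|k|\le q$, its only lattice point is 0. Otherwise, cutting it into equal slices shows that it has at most $2^{|k|-q}$ lattice points. Since $|k|_*\ge|k|$, Lemma 2 yields

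$$e(I^y,K)^2\lesssim2^{-q}\sum_{|k|>q}w_k\lesssim q^{\nu-1}2^{-(\beta+1)q}.$$

*Test functions for the lower bounds.* From now on assume (B) and (C). Consider all dyadic boxes $Q=J_1\times\dots\times J_d$ of volume $2^{-q}$ with $J_j=[0,1]$ for $j>\nu$. The *shape* of $Q$ is the vector $k$ with $|J_j|=2^{-k_j}$. The $2^q$ boxes of each shape tile $D$, and the total number of boxes is

$$N=2^q\binom{q+\nu-1}{\nu-1}\asymp q^{\nu-1}2^q .$$

Let $\psi_Q=\bigotimes_j\psi_{J_j}$, where the $j$th factor comes from Corollary 3 for $K_j$. These functions form a Bessel family in $H(K)$ with a bound independent of $q$. Each $\psi_Q$ vanishes outside the interior of $Q$, and

$$\|\psi_Q\|_\infty\lesssim2^{-(\gamma+1/2)q},\qquad\|\psi_Q\|_2\gtrsim2^{-(\gamma+1)q}.\tag{4.4}$$

*Lower bound for integration.* Under (3.1) we also have $\int_D\psi_Q\gtrsim2^{-(\gamma+3/2)q}$. Given $I_n$, choose $q$ with $2n\le2^q<4n$. At least half of the boxes of each shape have no sampling point in their interior, and $I_n(\psi_Q)=0$ for these boxes. By Lemma 1,

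$$e(I_n,K)^2\gtrsim N\,2^{-(2\gamma+3)q}\asymp q^{\nu-1}2^{-(\beta+1)q}.$$

*Lower bound for approximation.* Put $u_Q=\psi_Q/\|\psi_Q\|_2$. By (4.4), $|\langle u_Q,u_R\rangle_2|\lesssim2^q|Q\cap R|$. Fix $Q$ of shape $k$. As $R$ runs through the boxes of shape $l$, the numbers $2^q|Q\cap R|$ add up to 1, and each is at most

$$2^{\,q-\sum_j\max(k_j,l_j)}=2^{-|k-l|/2}.$$

Consequently, with a constant $C\ge1$ independent of $q$,

$$\sum_{Q,R}\langle u_Q,u_R\rangle_2^2\le CN,\tag{4.5}$$

because $\sum_{l\in\mathbb Z^d}2^{-|k-l|/2}$ is finite and does not depend on $k$.

Given $A_n$, choose the least $q\ge1$ with $N\ge4Cn$. Then $N\asymp n$. Let $(h_i)$ be an $L_2$-orthonormal basis of $\operatorname{span}\{g_1,\dots,g_n\}$. The Cauchy–Schwarz inequality in $L_2(D^2)$ and (4.5) give

$$\sum_Q\sum_i\langle u_Q,h_i\rangle_2^2=\Big\langle\sum_Qu_Q\otimes u_Q,\ \sum_ih_i\otimes h_i\Big\rangle_2\le\sqrt{CNn}\le N/2 .$$

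Since $A_n(\psi_Q)$ lies in the span of the $h_i$, Lemma 1 and (4.4) imply

$$e(A_n,K)^2\gtrsim\sum_Q\|\psi_Q\|_2^2\Big(1-\sum_i\langle u_Q,h_i\rangle_2^2\Big)\gtrsim N\,2^{-(2\gamma+2)q}\asymp q^{\nu-1}2^{-\beta q}.$$

Both lower bounds match (4.3). □

REMARK 3. Theorem 2 contains Theorems 2 and 3 of RWW. In particular, (4.2) is sharp under (A), (B) and (C) when all $r_j=0$, since (3.1) is then void. Example 1 and Remark 4 of RWW show that, in general, neither (3.1) nor (C) can be dropped from the lower bound for integration.

REMARK 4. The upper bounds used only (A). Under that hypothesis, Remark 4 of RWW gives the larger exponent $(\nu-1)(\gamma+3/2)$ of $\log n$ for both problems. Theorem 2 shows that this loss is unnecessary.
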